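# On the Expressive Power of Nested Justification Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested justification systems compose rule sets that have different semantics. We determine exactly what each level of nesting adds, for first-order rules with two-valued input under the well-founded, co-well-founded and Kripke-Kleene branch evaluations. Let $\Sigma_n$ and $\Pi_n$ be the levels of the alternation hierarchy of least and greatest fixpoints. On any class of structures, two queries are the true and the false instances of a predicate of nesting depth $d$ if and only if both are in $\Sigma_{2d}$ and they are contained in disjoint $\Sigma_{d+1}$ queries. Total definitions of depth $d$, which leave no atom unknown, define exactly $\Sigma_{d+1}\cap\Pi_{d+1}$. Over arithmetic, the nesting hierarchy is therefore strict, and eliminating the unknown value can require doubling the depth. We also characterise nested normal logic programs over arithmetic. On infinite trees, we show that the characterisation of true and false instances fails at every depth when rules are restricted to modal form.

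## 1 Introduction

In *justification theory* (Denecker et al. 2015), a fact is true when it has a tree of reasons whose branches are all acceptable. A *branch evaluation* says which branches these are. *Nested justification systems* place rule sets inside one another, each with its own evaluation. Marynissen et al. (2022) showed that such a system can be *merged*: an infinite branch is judged by the outermost component that it visits infinitely often. They also showed that nesting captures nested least and greatest fixpoint definitions (Hou et al. 2010).

A main argument for nesting is that it makes the framework more expressive. How much more is not settled by the embedding of fixpoint definitions. Those are monotone and two-valued, whereas nested justification systems allow recursion through negation across levels and may leave facts unknown. A rule set is usually accepted as a definition only if it is *total*, meaning that nothing is left unknown (Denecker and Ternovska 2008). We therefore ask what depth $d$ can express, and what it can express totally.

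For unnested normal programs over arithmetic, the answers are classical: the $\Pi^1_1$ sets and the hyperarithmetical sets (Van Gelder 1993; Schlipf 1995; Blair et al. 1995). We answer both questions at every depth, for the well-founded, co-well-founded and Kripke-Kleene evaluations. The answers grow at different rates. Each further level of nesting adds two levels of fixpoint alternation, but only one if the definition has to be total.

The paper makes four contributions. (1) A characterisation of the *three-valued queries* definable at each depth, on every class of structures. (2) A proof that *total definitions* of depth $d$ capture the ambiguous class $\Sigma_{d+1}\cap\Pi_{d+1}$. (3) Over arithmetic, the exact *cost of removing unknown values*, and the corresponding characterisations for *nested normal programs*. (4) On trees, a proof that *modal* definitions of depth $d$ separate disjoint languages of nondeterministic $\Sigma_{d+1}$ automata, but not always those of alternating ones.

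**Outline of the paper:** Section 2 contains preliminaries and Section 3 introduces nested definitions. Sections 4 and 5 translate them to and from fixpoint definitions. Section 6 states the main theorems, Section 7 treats logic programs and trees, and Section 8 discusses related work. All proofs are in the appendices.

## 2 Preliminaries

Fix a first-order vocabulary of *open* symbols. A structure interprets these in the usual two-valued way.

A *rule set* consists of finitely many further predicates, called *defined*, each with one rule $P(\bar x)\leftarrow\varphi_P(\bar x)$. The body $\varphi_P$ is a first-order formula in negation normal form. A *literal symbol* is a defined predicate $P$ (positive) or its complement ${\sim}P$ (negative). The body $\varphi_{\sim P}$ is the negation normal form of $\neg\varphi_P$.

Over a structure $M$, a *fact* is an expression $L(\bar a)$, where $L$ is a literal symbol and $\bar a$ is a tuple from $M$. Positive facts are *atoms*. A set $S$ of facts *supports* $L(\bar a)$ if $\varphi_L(\bar a)$ is true when exactly the defined literals in $S$ are read as true. Support is monotone in $S$, and De Morgan's laws give

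$$S\text{ does not support }x\iff\{{\sim}y\mid y\notin S\}\text{ supports }{\sim}x.\tag{1}$$

**Definition 2.1.** A *justification* of $x$ is a tree labelled with facts, with root $x$, in which every node is supported by its children. We tacitly delete children whose literal symbol does not occur in the body of their parent. A *branch* is the sequence of labels on an infinite path from the root.

This corresponds to the justification frame with a rule $x\leftarrow S\cup\{\mathbf t\}$ for every $S$ supporting $x$, and a default rule $x\leftarrow\mathbf f$. Our evaluations map finite branches to their last element, so only infinite branches need attention.

Given natural numbers as *priorities* of the literal symbols, a branch is *even* if the highest priority occurring infinitely often on it is even. Otherwise it is *odd*. The next lemma is a form of the correspondence between justifications and strategies (Marynissen et al. 2020).

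**Lemma 2.2.**

1. If $J$ justifies $x$ and $J'$ justifies ${\sim}x$, then $J$ has a branch $\mathbf b$ such that ${\sim}\mathbf b$ is a branch of $J'$.
2. If $x$ has no justification with only even branches, then ${\sim}x$ has a justification in which every branch is the complement of an odd branch.

**Definition 2.3.** A *parity definition* is a rule set in which defined predicates occur only positively, together with a priority for each of them. An atom *holds* if it has a justification with only even branches.

We use the standard equivalent description by fixpoints (Emerson and Jutla 1991; Arnold and Niwiński 2001). Predicates of equal priority are defined simultaneously, by a least fixpoint if the priority is odd and by a greatest fixpoint if it is even. Higher priorities are nested outside lower ones.

Let $\mathcal K$ be a class of structures. A *$k$-ary query* on $\mathcal K$ assigns a $k$-ary relation to each member of $\mathcal K$. It is in $\Sigma_n$ if, throughout $\mathcal K$, it is given by a predicate of one parity definition whose priorities lie in an interval of $n$ integers with odd maximum. The class $\Pi_n$ consists of the complements of these queries; equivalently, the maximum is even. Put $\Delta_n=\Sigma_n\cap\Pi_n$. This is the usual alternation hierarchy of least fixpoint logic, and $\Sigma_n\cup\Pi_n\subseteq\Delta_{n+1}$.

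## 3 Nested Definitions

We now give a finite syntax for nested justification systems.

**Definition 3.1.** A *nested definition* is a rule set whose predicates are partitioned into possibly empty *components*, arranged in a finite rooted tree, such that:

1. if $Q$ occurs in $\varphi_P$, then the components of $P$ and $Q$ are equal, or one is an ancestor of the other;
2. every component carries one of the evaluations $\mathcal B_{\rm wf}$, $\mathcal B_{\rm cwf}$ and $\mathcal B_{\rm KK}$.

Its *depth* $d$ is the largest number of components on a path from the root. It is a *chain* if the tree is a path. Symbols in the root have *height* $d$, those in its children have height $d-1$, and so on.

First-order connectives are part of the rules here and do not count towards depth. Section 7 considers programs without arbitrary first-order bodies.

Call a literal symbol *favoured* if it is negative in a $\mathcal B_{\rm wf}$ component or positive in a $\mathcal B_{\rm cwf}$ component. No symbol of a $\mathcal B_{\rm KK}$ component is favoured. Among the symbols that occur infinitely often on a branch, those of greatest height are *dominant*.

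**Definition 3.2.** A branch has value $\mathbf t$ if all its dominant symbols are favoured, value $\mathbf f$ if all their complements are favoured, and value $\mathbf u$ otherwise. A fact is *true* if it has a justification whose branches all have value $\mathbf t$. It is *false* if its complement is true, and *unknown* if it is neither true nor false.

**Lemma 3.3.** The dominant symbols of a branch belong to one component. No fact is both true and false, and the values just defined are the supported values. Every atom has the value of its body in Kleene's three-valued logic.

Thus Definition 3.2 describes the unique model under the merge semantics of Marynissen et al. (2022). On infinite structures, visits to a component are counted whether or not they repeat a fact.

A predicate *defines the pair* $(T,F)$ on $\mathcal K$ if $T$ gives its true instances and $F$ its false instances. It *defines the query* $T$ if, moreover, $F$ is the complement of $T$. A nested definition is *total* on $\mathcal K$ if no atom of any of its predicates is unknown in a member of $\mathcal K$.

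**Example 3.4.** On graphs with a set $\mathit{Red}$ of vertices, consider

$$\mathcal B_{\rm wf}:\left\{\begin{array}{l}P(x)\leftarrow\neg Q(x)\\ \mathcal B_{\rm wf}:\big\{\,Q(x)\leftarrow\exists y\,\big(\mathit{Edge}(x,y)\wedge(Q(y)\vee(\mathit{Red}(y)\wedge\neg P(y)))\big)\,\big\}\end{array}\right\}.$$

A branch from $Q(a)$ has value $\mathbf t$ exactly when it contains ${\sim}P$ infinitely often. The definition is total, and $Q$ defines the vertices that have a path visiting $\mathit{Red}$ infinitely often.

Now replace $\neg P(y)$ by $P(y)$. The result describes a game in which two players take turns moving along a nonempty path to a red vertex, and a player who cannot move loses. Drawn positions are unknown.

## 4 From Nested Definitions to Fixpoint Definitions

Give a literal symbol of height $h$ the priority $2h-2$ if it is favoured, and $2h-1$ otherwise. A branch then has value $\mathbf t$ exactly when it is even. This gives a first upper bound.

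**Proposition 4.1.** If a predicate in a nested definition of depth $d$ defines $(T,F)$, then $T,F\in\Sigma_{2d}$.

Fewer priorities suffice to tell $T$ from $F$, because branches of value $\mathbf u$ may then be accepted or rejected as convenient. The danger is that a branch and its complement are both accepted. We prevent this with one bit of memory.

First replace $\mathcal B_{\rm KK}$ by $\mathcal B_{\rm wf}$, so that exactly one of $L$ and ${\sim}L$ is favoured. Along a branch, maintain a *mode* $m\in\{0,1\}$. A favoured symbol of the root component sets the mode to $0$, and an unfavoured one sets it to $1$. Other symbols leave it unchanged. Fix an odd $\kappa\ge d$ and put $c=\kappa-d$. A symbol $L$ of height $h$ in mode $m$ receives the priority

$$\Omega(L,m)\in\{c+h+m-1,\ c+h+m\},\quad\text{chosen to be even iff $L$ is favoured.}\tag{2}$$

**Proposition 4.2.** If a predicate in a nested definition of depth $d$ defines $(T,F)$, then there are $\Sigma_{d+1}$ queries $A\supseteq T$ and $B\supseteq F$ that are disjoint on every structure.

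**Example 4.3** (Example 3.4 ctd.). With $d=2$ and $\kappa=3$, the priorities are as follows.

| | ${\sim}Q$ | $Q$ | ${\sim}P$ | $P$ |
|---|---|---|---|---|
| Proposition 4.1 | 0 | 1 | 2 | 3 |
| mode 0 | 2 | 1 | 2 | |
| mode 1 | 2 | 3 | | 3 |

## 5 From Fixpoint Definitions to Nested Definitions

The first translation of Section 4 can be reversed directly.

**Proposition 5.1.** Every $\Sigma_{2d}$ query is the set of true instances of a predicate in a $\mathcal B_{\rm wf}$ chain of depth $d$.

To reverse the second, we must combine two unrelated parity definitions into one predicate while saving a level. Let $A$ and $B$ be predicates of a parity definition with priorities in $[\kappa-d,\kappa]$, where $\kappa$ is odd. Call the predicates of priority $\kappa$, and their atoms, *top*. By adding copy rules we may assume that $A$ and $B$ are top.

The top atoms are computed by the outermost least fixpoint. Following Moschovakis (1974), we compare the stages at which they are derived. Let $x$ range over all atoms and $z,w$ over top atoms. The new rules are

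$$\begin{aligned}
E(x,w)&\leftarrow\varphi_x^{\,w},\\
C(z,w)&\leftarrow G(z)\wedge E(z,w),\\
G(z)&\leftarrow\exists\bar u\,\big(E(z,A(\bar u))\wedge E(z,B(\bar u))\big),\\
H(\bar u)&\leftarrow E(A(\bar u),B(\bar u)).
\end{aligned}\tag{3}$$

Here $\varphi_x^{\,w}$ is the body of $x$, with each non-top atom $y$ replaced by $E(y,w)$ and each top atom $z$ replaced by $\neg C(w,z)$. These are finitely many first-order rules. For instance, $E(P(\bar x),R(\bar y))$ abbreviates $E_{P,R}(\bar x,\bar y)$.

We arrange the rules in a chain whose components are numbered $\kappa-1,\dots,\kappa-d$, starting from the root. Even components use $\mathcal B_{\rm cwf}$ and odd ones use $\mathcal B_{\rm wf}$. If $P$ has priority $j<\kappa$, the predicates $E_{P,R}$ go into component $j$. All other predicates go into the root.

Intuitively, $E(z,w)$ says that $z$ is derived no later than $w$. Recursion through negation takes the place of the outermost fixpoint. The guard $G$ switches off comparisons beyond the stages that $H$ needs, which keeps the auxiliary predicates two-valued.

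**Proposition 5.2.** Let $d\ge1$ and let $A,B$ be $\Sigma_{d+1}$ queries of the same arity. The chain (3) has depth $d$ and satisfies the following on every structure.

1. If $\bar a\in A\cup B$, then either $H(\bar a)$ is true and $\bar a\in A$, or $H(\bar a)$ is false and $\bar a\in B$.
2. If $A\cup B$ contains all tuples, then no atom is unknown.

There is also a $\mathcal B_{\rm wf}$ chain of depth $d$ with these properties.

## 6 Characterisation of the Expressive Power of Nesting

The two bounds of Section 4 turn out to be the only constraints on a nested definition.

**Theorem 6.1.** Let $d\ge1$, let $\mathcal K$ be any class of structures, and let $T,F$ be queries of the same arity on $\mathcal K$. The pair $(T,F)$ is defined by a predicate in a nested definition of depth $d$ if and only if

1. $T,F\in\Sigma_{2d}$, and
2. there are disjoint $A,B\in\Sigma_{d+1}$ with $T\subseteq A$ and $F\subseteq B$.

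**Theorem 6.2.** Let $d\ge1$ and let $Q$ be a query on any class $\mathcal K$. The following are equivalent.

1. $Q$ is defined by a predicate in a nested definition of depth $d$ that is total on $\mathcal K$.
2. $Q$ is defined by a predicate in a nested definition of depth $d$, whose other predicates may have unknown instances.
3. $Q\in\Sigma_{d+1}\cap\Pi_{d+1}$.

In both theorems, chains that use only $\mathcal B_{\rm wf}$ suffice. On finite structures the alternation hierarchy collapses (Immerman 1986), and so does the nesting hierarchy. On $\mathfrak N=(\mathbb N,0,1,+,\times)$ the situation is different. Call a set a *completion* of $(T,F)$ if it contains $T$ and is disjoint from $F$.

**Corollary 6.3.** Over $\mathfrak N$, the following hold for every $d\ge1$.

1. Depth $d+1$ is strictly more expressive than depth $d$, both for arbitrary and for total definitions.
2. If $(T,F)$ is definable at depth $d$, then $T$ has a total definition of depth $2d$. For some such pair, no smaller depth suffices.
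3. If $(T,F)$ is definable at depth $d$, then some completion has a total definition of depth $d+1$. For some such pair, no smaller depth suffices.

## 7 Application to Logic Programs and Tree Automata

A *nested normal program* is a nested definition in which all components use $\mathcal B_{\rm wf}$ and every body is a disjunction of existentially quantified conjunctions of literals. Over arithmetic, this restriction costs exactly one level of alternation.

**Theorem 7.1.** Over $\mathfrak N$, a pair $(T,F)$ is definable by a nested normal program of depth $d\ge1$ if and only if $T,F\in\Sigma_{2d-1}$ and they are contained in disjoint $\Sigma_d$ relations. Total nested normal programs of depth $d$ define exactly the relations in $\Delta_d$.

Over $\mathfrak N$, the class $\Sigma_1$ is $\Pi^1_1$ and $\Delta_1$ consists of the hyperarithmetical relations (Moschovakis 1974). The case $d=1$ thus gives the classical results mentioned in the introduction.

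Construction (3) doubles the arity of predicates. We examine whether this can be avoided on infinite trees with a fixed finite branching degree and a finite label alphabet. Such a tree is a structure with a constant for the root, successor functions $v\mapsto vi$, and label predicates.

A rule set is *modal* if its predicates are unary and each body $\varphi_P(v)$ is a Boolean combination of label tests at $v$ and defined atoms at children of $v$. Modal parity definitions, evaluated at the root, are precisely alternating parity automata. We call an automaton a *$\Sigma_n$ automaton* if its priorities lie in an interval of $n$ integers with odd maximum. A nested definition *separates* tree languages $A$ and $B$ if a designated predicate is true at the root of every tree in $A$, and false at the root of every tree in $B$.

**Theorem 7.2.** Let $d\ge1$.

1. Any two disjoint languages of nondeterministic $\Sigma_{d+1}$ automata are separated by a modal nested definition of depth $d$.
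2. There are two disjoint languages of alternating $\Sigma_{d+1}$ automata, over ternary trees, that no modal nested definition of depth $d$ separates.

Since $d+1\le2d$, the second part shows that the modal analogue of Theorem 6.1 fails at every depth. By (3), quantifier-free rules with predicates of arity at most two do separate such languages.

## 8 Conclusion, in View of Related Work

We determined the expressive power of every nesting depth for the three parametric evaluations used by Marynissen et al. (2022). Stable and supported components are not covered.

The count of two fixpoints per level extends Van Gelder's (1993) alternating fixpoint. The comparison in (3) is an instance of Moschovakis's (1974) stage comparison method. Strictness of the alternation hierarchy over arithmetic is due to Lubarsky (1993); see also Bradfield (1999). The new ingredients are the bound $d+1$ of Proposition 4.2 and its matching realisation by a total definition of depth $d$. Flum et al. (1997) proved that total and partial well-founded Datalog are equally expressive on finite structures. Corollary 6.3 measures how far the analogous statement fails for nested definitions over arithmetic.

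On trees, Rabin's (1970) theorem identifies $\Sigma_2\cap\Pi_2$ with the compositions of first-level formulas. Santocanale and Arnold (2005) showed that this pattern fails at every higher level. It fails even when a language and its complement both have nondeterministic $\Sigma_n$ automata (see also Hummel et al. 2009). Theorem 7.2(1) shows that these languages nevertheless have modal definitions of depth $n-1$ that are two-valued at the root. Its proof uses the standard pathfinder technique, as presented by Clemente and Skrzypczak (2021). The proof of part 2 uses Arnold's (1999) diagonal argument and a pair of game languages modelled on those of Hummel et al. (2009) and Arnold et al. (2012).

We leave one question open. Proposition 4.2 preserves modal form, so a modal predicate of depth $d$ that is always two-valued at the root defines a language in $\Sigma_{d+1}\cap\Pi_{d+1}$ of the automata hierarchy. For $d=1$, the converse follows from Rabin's theorem. We do not know whether it holds for $d\ge2$. Theorem 7.2(2) does not decide this, because its two languages are not complementary.

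## Appendix A Proofs for Sections 2 and 3

**Proof of Lemma 2.2.** (1) Suppose $S$ supports $x$ and $S'$ supports ${\sim}x$. Then some $y\in S$ has ${\sim}y\in S'$. Otherwise $S'\subseteq\{{\sim}y\mid y\notin S\}$, contradicting monotonicity and equation (1). Repeating this choice at corresponding children gives the branch.

(2) Consider the game in which, at a fact $x$, Prover chooses a supporting set and Opponent chooses one of its elements. A player who cannot move loses, and Prover wins the even infinite plays. A winning strategy for Prover unfolds into a justification with only even branches.

If there is none, positional determinacy of parity games (Emerson and Jutla 1991) gives Opponent a positional winning strategy. For $x$ in his winning region, let $S_x$ consist of his answers to all sets supporting $x$. Every supporting set meets $S_x$, so the complement of $S_x$ does not support $x$. By equation (1), ${\sim}S_x$ supports ${\sim}x$. Unfolding these supports gives a justification whose branches are complements of plays won by Opponent. ∎

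**Proof of Lemma 3.3.** Pass to a suffix of the branch that starts with a dominant symbol and contains only symbols occurring infinitely often. By Definition 3.1, the suffix can leave the subtree below that symbol's component only by moving to a proper ancestor. Such an ancestor has greater height, so this never happens. Hence all dominant symbols lie in that component.

The complement of a branch of value $\mathbf t$ has value $\mathbf f$. By Lemma 2.2(1), if $x$ is true then every justification of ${\sim}x$ has a branch of value $\mathbf f$. In particular, ${\sim}x$ is not true.

Conversely, suppose $x$ is not true. Apply Lemma 2.2(2) with the priorities at the start of Section 4. It gives a justification of ${\sim}x$ with no branch of value $\mathbf f$. Thus ${\sim}x$ has supported value $\mathbf f$ exactly when $x$ has supported value $\mathbf t$.

Finally, branch values do not depend on finite prefixes. A fact is therefore true exactly when the set of true facts supports it. Applied to an atom and its complement, this is Kleene evaluation of the body. ∎

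## Appendix B Proofs for Section 4

**Proof of Proposition 4.1.** Treat every literal symbol $L$ as a new predicate with body $\varphi_L$ and the stated priority. This is a parity definition with priorities in $[0,2d-1]$ and the same justifications. The highest priority occurring infinitely often on a branch belongs to a dominant symbol. It is even exactly when all dominant symbols are favoured. The predicates for $P$ and ${\sim}P$ therefore give $T$ and $F$. ∎

**Proof of Proposition 4.2.** Replacing $\mathcal B_{\rm KK}$ by $\mathcal B_{\rm wf}$ preserves all branches of value $\mathbf t$, so it can only enlarge $T$ and $F$.

Form a parity definition with predicates $L^m$. For a root symbol $L$, include only the mode that $L$ sets. The body of $L^m$ is $\varphi_L$, with each literal symbol annotated by the mode obtained from $m$ on reading that symbol. The priority of $L^m$ is $\Omega(L,m)$.

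Favoured root symbols have priority $\kappa-1$, and unfavoured ones have priority $\kappa$. All other priorities lie in $[c,\kappa]$ because $1\le h\le d-1$. Hence this is a $\Sigma_{d+1}$ definition. Equation (2) also gives

$$\Omega({\sim}L,1)=\Omega(L,0)+1.\tag{4}$$

For the given predicate $P$, choose an available mode $m$. Let $A$ and $B$ be the queries given by $P^m$ and $({\sim}P)^{1-m}$.

*Containment.* Consider a branch of value $\mathbf t$, annotated from either initial mode. Unfavoured root symbols occur only finitely often, so the mode is eventually a constant $m'$. Let $h$ be the dominant height. All dominant symbols have the same even priority, which is at least $c+h+m'-1$. Symbols of smaller height have priority at most $c+h+m'-1$. The branch is therefore even. Hence $T\subseteq A$ and $F\subseteq B$.

*Disjointness.* We claim that complementary branches $\mathbf b$ and ${\sim}\mathbf b$ with opposite initial modes are never both even. Their modes are opposite at every position. If root symbols occur infinitely often, one of the two branches has infinitely many unfavoured root symbols. Its highest recurring priority is then the odd number $\kappa$. Otherwise both modes are eventually constant. By (4), the priorities on one branch then eventually exceed those on the other by exactly $1$, so one branch is odd. The claim and Lemma 2.2(1) give $A\cap B=\emptyset$. ∎

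## Appendix C Proofs for Section 5

To *flip* a predicate $P$, replace it everywhere by $\neg P'$, where $P'$ is new and has the rule $P'\leftarrow\neg\varphi_P$. This merely renames $P$ as ${\sim}P'$ and ${\sim}P$ as $P'$. Flipping all predicates of a $\mathcal B_{\rm cwf}$ component turns it into an equivalent $\mathcal B_{\rm wf}$ component. A flipped output predicate is recovered by adding $P\leftarrow\neg P'$.

**Proof of Proposition 5.1.** Shift the priorities by an even number so that they lie in $[0,2d-1]$. Put the predicates of priorities $2h-2$ and $2h-1$ into a $\mathcal B_{\rm wf}$ component of height $h$, and flip those of priority $2h-2$. Each original predicate is now a literal symbol to which Section 4 assigns its original priority. An original atom therefore holds exactly when the corresponding fact is true. ∎

**Proof of Proposition 5.2.** Fix a structure and let $Z$ be the set of top atoms. For $Y\subseteq Z$, let $\Gamma(Y)$ be the set of atoms that hold in the given parity definition when top predicates *in bodies* are treated as open and interpreted by $Y$. The operator $\Gamma$ is monotone. The top atoms that hold in the original definition form the least fixpoint of $Y\mapsto Z\cap\Gamma(Y)$.

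Define $Z^\alpha=Z\cap\Gamma(Z^{<\alpha})$, where $Z^{<\alpha}=\bigcup_{\beta<\alpha}Z^\beta$. Let $|z|$ be the least $\alpha$ with $z\in Z^\alpha$, or $\infty$ if there is none. Then $z$ holds exactly when $|z|<\infty$, and

$$z\in\Gamma(Z^{<\alpha})\iff|z|\le\alpha.\tag{5}$$

*Step 1: transfer.* Let $w\in Z$ and $Y\subseteq Z$, and let $x$ be any atom. We claim:

- (a) if $C(w,z)$ is false for all $z\in Y$, and $x\in\Gamma(Y)$, then $E(x,w)$ is true;
- (b) if $C(w,z)$ is true for all $z\in Z\setminus Y$, and $x\notin\Gamma(Y)$, then $E(x,w)$ is false.

For (a), take a justification with only even branches witnessing $x\in\Gamma(Y)$. Replace each label $y$ by $E(y,w)$. At every node, attach the facts ${\sim}C(w,z)$ for $z\in Y$, with justifications witnessing their truth. The result is a justification of $E(x,w)$.

A branch that enters an attached justification has value $\mathbf t$. Any other branch consists of positive facts. Its dominant component is numbered by the highest priority recurring on the original branch. This number is even, so the component uses $\mathcal B_{\rm cwf}$ and the value is $\mathbf t$.

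For (b), start from the justification of ${\sim}x$ given by Lemma 2.2(2). Relabel it in the same way and attach the true facts $C(w,z)$ for $z\notin Y$. A branch that enters no attached justification consists of negative facts, and its dominant component is odd. That component uses $\mathcal B_{\rm wf}$, so the value is again $\mathbf t$.

*Step 2: comparison.* Put $\mu(\bar a)=\min(|A(\bar a)|,|B(\bar a)|)$. Call an ordinal $\alpha$ *small* if $\alpha\le\mu(\bar a)$ for some $\bar a$. Small ordinals are closed downwards. We prove by induction on small $\alpha$:

- (i) if $|z|=\alpha\le|w|$, then $E(z,w)$, $G(z)$ and $C(z,w)$ are true;
- (ii) if $|w|=\alpha<|z|$, then $E(z,w)$ and $C(z,w)$ are false.

For (i), every $z'\in Z^{<\alpha}$ satisfies $|z'|<|w|$. Thus $C(w,z')$ is false, by (ii) at $|z'|$. By (5) and (a), $E(z,w)$ is true. This holds for every $w$ with $|w|\ge\alpha$. In particular, it holds for $A(\bar a)$ and $B(\bar a)$, where $\bar a$ witnesses that $\alpha$ is small. Hence $G(z)$ is true, and so is $C(z,w)$.

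For (ii), every $z'\in Z\setminus Z^{<\alpha}$ satisfies $|w|=\alpha\le|z'|$. Thus $C(w,z')$ is true, by (i) at $\alpha$. By (5) and (b), $E(z,w)$ is false. Hence $C(z,w)$ is false.

*Step 3: the output.* If $\bar a\in A\cup B$, then $\mu(\bar a)$ is a small ordinal. If $|A(\bar a)|=\mu(\bar a)$, then $\bar a\in A$, and $H(\bar a)$ is true by (i). Otherwise $\bar a\in B$, and $H(\bar a)$ is false by (ii). This proves part 1.

*Step 4: totality.* Suppose $\mu(\bar a)<\infty$ for all $\bar a$, and take $z\in Z$. If $|z|$ is a small ordinal, then $G(z)$ is true, and (i) or (ii) decides every $C(z,w)$. Otherwise $|z|>\mu(\bar a)$ for every $\bar a$. By (ii), one of $E(z,A(\bar a))$ and $E(z,B(\bar a))$ is then false for every $\bar a$. So $G(z)$ and all $C(z,w)$ are false.

Thus $G$ and $C$ are two-valued. For each $w$, apply (a) and (b) with $Y=\{z\mid C(w,z)\text{ is false}\}$. This shows that $E$, and hence $H$, is two-valued, proving part 2. Flipping the $\mathcal B_{\rm cwf}$ components gives the last assertion. ∎

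## Appendix D Proofs for Section 6

**Proof of Theorem 6.1.** Necessity follows from Propositions 4.1 and 4.2.

For sufficiency, Proposition 5.1 gives predicates $P_T$ and $P_F$ whose true instances are $T$ and $F$. Proposition 5.2 gives a predicate $H$ that is true on $A$ and false on $B$. Make the defined symbols of the three $\mathcal B_{\rm wf}$ chains disjoint, and unite the chains level by level. This changes no values. Add to the root the rules

$$U\leftarrow\neg U,\qquad O(\bar x)\leftarrow\big(H(\bar x)\wedge P_T(\bar x)\big)\vee\big(U\wedge(H(\bar x)\vee\neg P_F(\bar x))\big).$$

The atom $U$ is unknown. By Kleene evaluation, $O(\bar a)$ is true exactly when $H(\bar a)$ and $P_T(\bar a)$ are true. Since $T\subseteq A$, this means $\bar a\in T$. Likewise, $O(\bar a)$ is false exactly when $H(\bar a)$ is false and $P_F(\bar a)$ is true. Since $F\subseteq B$, this means $\bar a\in F$. ∎

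**Proof of Theorem 6.2.** Clearly 1 implies 2. Under 2, Proposition 4.2 puts $Q$ and its complement inside disjoint $\Sigma_{d+1}$ queries. Both inclusions must be equalities, which gives 3. Under 3, apply Proposition 5.2 to $Q$ and its complement to obtain 1. ∎

**Proof of Corollary 6.3.** For each $n\ge1$ there is a $\Sigma_n$ relation $V\subseteq\mathbb N^2$ whose sections $V_e$ include all $\Sigma_n$ subsets of $\mathbb N$ (cf. Lubarsky 1993; Bradfield 1999). Indeed, enumerate the parity definitions with priorities in a fixed interval. Their evaluation games form one recursive parity game, in which positions other than defined atoms receive the lowest priority. Its winning region is given by a parity definition with one predicate per priority. Diagonalisation now yields $\Sigma_n\not\subseteq\Pi_n$.

By Propositions 4.1 and 5.1, the sets of true instances at depth $d$ are exactly those in $\Sigma_{2d}$. Together with Theorem 6.2, this proves part 1.

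For part 2, we have $\Sigma_{2d}\subseteq\Delta_{2d+1}$. A set in $\Sigma_{2d}\setminus\Pi_{2d}$ lies in no $\Delta_{e+1}$ with $e<2d$.

For part 3, the set $A$ of Proposition 4.2 is a completion in $\Sigma_{d+1}\subseteq\Delta_{d+2}$. For the lower bound, take $V$ universal for $\Sigma_{d+1}$ and read each $n$ as a pair $(n_0,n_1)$. Apply Proposition 5.2 to

$$A=\{n\mid n\in V_{n_0}\},\qquad B=\{n\mid n\in V_{n_1}\}.$$

Suppose the pair defined by $H$ has a completion $Q\in\Delta_{d+1}$. Choose $n$ with $V_{n_0}=\mathbb N\setminus Q$ and $V_{n_1}=Q$. If $n\in Q$, then $n\in B\setminus A$, so $H(n)$ is false. If $n\notin Q$, then $n\in A\setminus B$, so $H(n)$ is true. Both cases contradict the choice of $Q$. ∎

## Appendix E Proofs for Section 7

**Proof of Theorem 7.1.** *Upper bounds.* In a normal program, the favoured symbols are the negative ones. In both parity definitions of Appendix B, predicates of odd priority therefore have existential bodies, and predicates of even priority have universal bodies. We show that the lowest priority can be eliminated over $\mathfrak N$.

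Suppose it is odd. Because the bodies are existential, an atom belongs to this innermost least fixpoint exactly when it has a finite derivation. Such a derivation is a sequence of innermost atoms, each of whose bodies is true when innermost atoms are read as "occurs earlier in the sequence". Its existence is expressed by an arithmetical formula that is positive in the other predicates. Substitute these formulas for the innermost predicates. If the lowest priority is even, apply the same argument to the complements. The bounds $\Sigma_{2d}$ and $\Sigma_{d+1}$ become $\Sigma_{2d-1}$ and $\Sigma_d$.

*Lower bounds.* To *normalise* a rule set, write its bodies using $\exists$, $\vee$ and $\neg$, and introduce a predicate for every subformula. The rule of each new predicate applies the outermost connective to the predicates for the immediate subformulas. All bodies are then normal. Justifications before and after normalisation correspond by inserting or contracting subtrees of bounded depth. In particular, every branch contains infinitely many old facts.

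For a $\Sigma_{2d-1}$ relation, apply the construction of Proposition 5.1 with priorities in $[1,2d-1]$. Normalise it, placing the new predicates in the innermost component. The new symbols have priority $0$ or $1$, so they do not change the highest recurring priority of a branch from the output literal. The true instances are preserved.

Next take $A,B\in\Sigma_d$. If $d\ge2$, normalise the $\mathcal B_{\rm wf}$ chain of depth $d-1$ from Proposition 5.2, placing the new predicates in an additional innermost component. That component is never dominant, so the old values are preserved. The new predicates are two-valued whenever the old ones are.

If $d=1$, the given parity definition has only top predicates. Normalise (3) within a single $\mathcal B_{\rm wf}$ component. Claims (a) and (b) of Appendix C now follow from Kleene evaluation alone, and Steps 2–4 apply unchanged.

The proofs of Theorems 6.1 and 6.2 now give the result, after putting the rule for $O$ into disjunctive normal form. ∎

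**Proof of Theorem 7.2(1).** Let the two automata have priorities in $[\kappa-d,\kappa]$, with $\kappa$ odd. Consider the following game on pairs $(p,q)$ of their states, starting at the initial pair $(p_0,q_0)$. Builder chooses a letter and transitions $\delta$ from $p$ and $\eta$ from $q$ on that letter. Pathfinder then chooses a child. Builder wins if the play is infinite and both state sequences are accepting.

A winning strategy for Builder would give a tree accepted by both automata. So Pathfinder wins. His objective is a Rabin condition, for which positional strategies suffice (Klarlund 1994). Fix such a strategy $\pi(\delta,\eta)$.

Introduce predicates $P_{p,q}$ and $Q_{p,q}$, and write $P'_{p,q}$ for the literal ${\sim}Q_{p,q}$. Give both $P_{p,q}(v)$ and $P'_{p,q}(v)$ a body of the form

$$\bigvee_a\Big(a(v)\wedge\bigvee_\delta\bigwedge_\eta N_{p',q'}(vi)\Big).$$

Here $\delta$ and $\eta$ range over the transitions from $p$ and $q$ on $a$. The direction is $i=\pi(\delta,\eta)$, and $p',q'$ are the target states in that direction. In the body of $P_{p,q}$, take $N=P'$ if $p$ has priority $\kappa$, and $N=P$ otherwise. In the body of $P'_{p,q}$, take $N=P$ if $q$ has priority $\kappa$, and $N=P'$ otherwise.

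Use the chain of components $\kappa-1,\dots,\kappa-d$ from Section 5. Place $P_{p,q}$ according to the priority of $p$, and $Q_{p,q}$ according to that of $q$. Priority $\kappa$ goes into the root.

Given an accepting run of the first automaton, justify $P_{p_0,q_0}$ at the root by choosing each $\delta$ from the run. On every branch the first state sequence is accepting, so the second is rejecting. There are only finitely many switches from $P$ to $P'$, which leaves two cases.

- Eventually only $P$ occurs. The dominant component is even and the facts are positive.
- Eventually only $P'$ occurs. The second sequence then avoids priority $\kappa$. The dominant component is odd and the facts are negative.

In both cases the branch has value $\mathbf t$.

Given an accepting run of the second automaton, justify ${\sim}P_{p_0,q_0}$ by answering every $\delta$ with the transition $\eta$ of that run. Now there are only finitely many switches from ${\sim}P'$ to ${\sim}P$. A branch that ends in facts $Q$ has an even dominant component. A branch that ends in facts ${\sim}P$ has an odd one. Again the value is $\mathbf t$. ∎

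**Proof of Theorem 7.2(2).** Here a *$\Sigma$-language* is a language of an alternating $\Sigma_{d+1}$ automaton. These languages are closed under finite unions and intersections. We use ternary trees over the product of the two alphabets introduced in Steps 1 and 2.

*Step 1: an inseparable pair.* We construct disjoint $\Sigma$-languages $X,Y$ with the following property:

$(*)$ If $X^+,Y^+$ are $\Sigma$-languages with $X^+\cap Y=Y^+\cap X=\emptyset$, then some tree lies outside $X^+\cup Y^+$.

Use labels in $\{\vee,\wedge\}\times\{1,\dots,d\}\times\{+,-\}$. Eve moves at $\vee$ and Adam at $\wedge$, always to one of the first two children. Let $X_0$ contain the trees in which Eve can force the greatest recurring number eventually to appear only with sign $+$. Let $Y_0$ contain those in which Adam can force the same with sign $-$.

These are the true and false instances, at the root, of a modal chain of depth $d$. It has one literal symbol $L_{h,s}$ of height $h$ for each number $h$ and sign $s$, favoured exactly when $s=+$. On reading a label $(\circ,h,s)$, each of these symbols has the body $L_{h,s}(v0)\circ L_{h,s}(v1)$. The construction of Proposition 4.2 preserves modal form, so it gives disjoint $\Sigma$-languages $X\supseteq X_0$ and $Y\supseteq Y_0$.

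To prove $(*)$, apply Proposition 5.2 to the nullary queries $A=Y^+$ and $B=X^+$. The resulting rules are quantifier-free. For a tree $z$, unfold their bodies repeatedly, starting at $H$, into a game tree $f(z)$ as follows.

- Each ground literal becomes a $\vee$-node whose first two children are copies of its body.
- That node and the connectives of the body receive the height of the literal, with sign $+$ exactly when the literal is favoured.
- Each label test is replaced by a fixed tree of $X_0$ if it is true in $z$, and by a fixed tree of $Y_0$ otherwise.

All unused labels are fixed arbitrarily. Justifications give strategies in this game. Hence $f(z)\in X_0$ if $H$ is true on $z$, and $f(z)\in Y_0$ if $H$ is false on $z$.

Only the label tests depend on $z$. Insert finitely many dummy moves above each test, so that level $n$ of $f(z)$ depends only on levels less than $n$ of $z$. Then $f$ has a fixed point $z$, constructed level by level. If $z\in X^+\cup Y^+$, Proposition 5.2(1) gives $z\in X\cap Y^+$ or $z\in Y\cap X^+$. Both intersections are empty, so $(*)$ holds.

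*Step 2: the two languages.* Fix an interval of $d+1$ priorities with even maximum. Let $W$ be the set of binary trees, labelled by a connective and one of these priorities, in which Eve wins the parity game. The complement of $W$ is a $\Sigma$-language, but $W$ is not (Arnold 1999; Bradfield 1999).

Read a ternary tree as such a binary game $g$ on the nodes $v\in\{0,1\}^*$, with a *hint* subtree at each $v2$. A hint in $X$ advises moving left, and a hint in $Y$ advises moving right. Let $B$ consist of the trees with $g\notin W$. Let $A$ consist of the trees whose hints describe a winning strategy for Eve, with a hint in $X\cup Y$ at every $\vee$-node that the strategy reaches.

Clearly $A\cap B=\emptyset$, and $B$ is a $\Sigma$-language. So is $A$. Its automaton runs a complete universal co-Büchi word automaton for the parity condition along the plays. At a $\wedge$-node it follows both directions. At a $\vee$-node it chooses one direction and verifies the corresponding hint. Since $X\cap Y=\emptyset$, all copies of the automaton must choose the same direction.

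*Step 3: no modal definition separates them.* Suppose a modal definition of depth $d$ does. Appendix B turns it into an alternating $\Sigma_{d+1}$ automaton $\mathcal D$ with an involution $q\mapsto\bar q$ on its states, namely $L^m\mapsto({\sim}L)^{1-m}$. The bodies of $q$ and $\bar q$ are De Morgan duals under this involution, and a branch and its image are never both even. For some state $q_0$, the automaton accepts all of $A$ from $q_0$ and all of $B$ from $\bar q_0$.

Say that two trees *clash* if, for some $q$, one is accepted from $q$ and the other from $\bar q$. No tree clashes with itself. Let $X^+$ consist of the trees that clash with every member of $Y$. Let $Y^+$ consist of those that clash with every member of $X$. Both are finite positive Boolean combinations of state languages of $\mathcal D$, so they are $\Sigma$-languages. Moreover, $X^+\cap Y=Y^+\cap X=\emptyset$. By $(*)$, there are trees $z$, $x\in X$ and $y\in Y$ such that $z$ clashes with neither $x$ nor $y$.

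Let $S$ be the set of states that accept $x$ or $y$. Obtain an automaton $\mathcal D_S$ on binary trees by replacing each atom $q(v2)$ with true if $q\in S$, and with false otherwise. We show that $\mathcal D_S$ recognises $W$ from $q_0$.

If $g\in W$, encode a winning strategy using the hints $x$ and $y$. The resulting tree lies in $A$. By monotonicity, $\mathcal D_S$ accepts $g$.

If $g\notin W$, use the hint $z$ everywhere. The resulting tree lies in $B$, so $\mathcal D$ accepts it from $\bar q_0$. Suppose $\mathcal D_S$ also accepted $g$ from $q_0$. Follow the two justifications as in Lemma 2.2(1), obtaining at each step atoms $q(vi)$ and $\bar q(vi)$. The case $i=2$ is impossible, since it would give $q\in S$ with $z$ accepted from $\bar q$. We therefore obtain an infinite branch that is even together with its image, which is also impossible.

Thus $W$ is a $\Sigma$-language, a contradiction. ∎
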